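\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\codim}{codim}
\allowdisplaybreaks

\begin{document}
\title{The Price of Missing Gradients in Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many rounds of play are needed to learn the Nash equilibrium of a smooth, strongly monotone game when some agents observe gradients and the others observe only their own costs. Let $\kappa$ be the condition number of the game and $k$ the total action dimension of the agents without gradients. Finite differences multiply the first-order complexity by $k$. We show that an additive price suffices. With exact feedback and an aggregator that sums scalars, our deterministic algorithm reduces the distance to the equilibrium by a factor $\varepsilon$ in $\mathcal{O}((\kappa+k^2\ln 2k)\ln(1/\varepsilon))$ rounds, for any number of agents. Thus about $\sqrt{\kappa}$ partial derivatives can be withheld at the cost of a constant factor. We also show that, when the agents with gradients are sufficiently numerous, the deterministic minimax number of rounds needed to halve the distance is $\kappa+k\min\{k,\kappa\}$, up to factors logarithmic in $k$. An additive bound holds for merely monotone games as well.
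\end{abstract}

\section{Introduction}

Convex games \cite{rosen1965} describe markets and networks whose participants adjust continuous decisions through repeated interaction. How quickly they can find a Nash equilibrium depends on what they observe. A firm with a model of its market can evaluate the gradient of its cost, whereas a firm without one sees only the cost itself. We call these first-order and zeroth-order agents.

Wang, Yi, Shen, Zavlanos, and Johansson \cite{wang2023} studied games that contain both types. For a strongly monotone game with $N$ agents, $N_z$ of them zeroth-order, they bound the mean squared error of their algorithm after $T$ rounds by $\mathcal{O}(N_z^{2/3}N^{2/3}T^{-1/3}+(N-N_z)T^{-1})$. In this bound a single zeroth-order agent slows the whole population. This suggests a question about the information structure itself: \emph{how many agents can lose their gradients before learning must slow down, and what does each further agent cost?}

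Let $\kappa$ be the condition number and let $k$ be the total dimension of the zeroth-order agents' actions. A first-order population needs order $\kappa$ rounds to halve its distance to the equilibrium \cite{zhang2022}. There are two standard ways to accommodate zeroth-order agents. The first is to estimate the missing derivatives at every iteration, at a cost of $k+1$ rounds. The second is to run a cutting-plane method on the $k$ coordinates and let the first-order agents equilibrate before every cut. Both take about $k\kappa$ rounds. We show that this product can be replaced by the sum $\kappa+k^2$, up to a logarithm in the second term.

The literature on learning in games with cost feedback mostly treats populations in which every agent is zeroth-order \cite{bravo2018,drusvyatskiy2022,ba2021}. Those methods, like that of \cite{wang2023}, use no communication and converge at polynomial rates. We keep the exact oracles of \cite{wang2023} but allow coordination, so as to isolate the cost of the missing information. The appropriate benchmarks therefore come from optimization with mixed oracles. For saddle-point problems, \cite{sadiev2020} combines the extragradient method with finite differences in one block. The nested methods of \cite{gladin2021,gladin2020} run cutting planes in a small block and solve a problem in the other block for every cut. In all three works, the complexity is the product of a dimension and an iteration count.

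The paper makes three contributions.
\begin{enumerate}
\item For strongly monotone games, we give an algorithm that halves the distance to the equilibrium in $\mathcal{O}(\kappa+k^2\ln 2k)$ rounds (Theorem~\ref{thm:strong}). When $k^2\ln 2k\le\kappa$, it matches the best possible first-order population up to a universal constant.
\item For merely monotone games, we obtain the optimal first-order complexity plus $k^2$ times a squared logarithm (Theorem~\ref{thm:monotone}).
\item We prove a lower bound for deterministic procedures that pool all feedback. Together with the upper bounds, it determines the dependence on the number of zeroth-order agents up to logarithms (Theorem~\ref{thm:lower}).
\end{enumerate}

The work closest to our algorithm is that of Fomin and Gasnikov \cite{fomin2026}, who show that saddle-point problems with a low-dimensional block do not require accurate inner solves. Our games are general-sum, and the first-order agents may themselves play an arbitrary monotone game. We know of no earlier additive bound in this setting.

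Lower bounds for exact function values are also recent. Kerger \cite{kerger2026} proves a near-quadratic bound for nonsmooth convex minimization. Wu et al.\ \cite{wu2026} treat smooth strongly convex minimization with a chain whose length is limited to about the cube root of the dimension. Dorn et al.\ \cite{dorn2026} bound the number of function values for minimization and saddle-point problems, including mixed oracles. We need a chain of length proportional to the dimension and give a self-contained construction. We make no priority claim for the resulting function-value bound taken by itself.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:algorithm} describes the algorithm. Sections~\ref{sec:strong} and~\ref{sec:monotone} treat strongly monotone and monotone games. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

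\section{Problem Definition}\label{sec:problem}

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\X_i\subset\R^d$ and wishes to minimize a cost $\mathcal{C}_i(x_i,x_{-i})$ defined on $\X=\prod_i\X_i$. Write $F(x)=(\nabla_1\mathcal{C}_1(x),\dots,\nabla_N\mathcal{C}_N(x))$. In each round the agents play a profile $x\in\X$. Every agent observes its own cost $\mathcal{C}_i(x)$, and the agents $i>N_z$ also observe $\nabla_i\mathcal{C}_i(x)$. We take $N_z\ge1$ and put
\[
k=N_zd.
\]
Vectors are split between the two groups as $x=(x_z,x_f)$ and $F=(F_z,F_f)$, with $x_z\in\R^k$. We write $\Proj_{\X}$ for the Euclidean projection and $\NC_{\X}(x)$ for the normal cone. The notation $\mathcal{O}$ hides only universal constants.

\begin{assumption}\label{ass:convex}
Each $\X_i$ is compact and convex, has diameter at most $D$, and contains the ball of radius $r>0$ about the origin. Each $\mathcal{C}_i$ is convex and differentiable in $x_i$.
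\end{assumption}

\begin{assumption}\label{ass:smooth}
The map $F$ is $L$-Lipschitz on $\X$.
\end{assumption}

The agent-wise Lipschitz constant $L_1$ of \cite{wang2023} gives $L\le\sqrt{N}L_1$. We call the game $m$-strongly monotone if
\[
\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|^2\qquad\text{for all }x,x'\in\X,
\]
and monotone if this holds with $m=0$. A profile $x^*$ is a Nash equilibrium exactly when $0\in F(x^*)+\NC_{\X}(x^*)$. For $m>0$ it is unique, and
\begin{equation}\label{eq:basic}
\langle v,x-x^*\rangle\ge m\|x-x^*\|^2\qquad\text{for all }x\in\X,\ v\in F(x)+\NC_{\X}(x).
\end{equation}
Let $L_f\in[m,L]$ be a Lipschitz constant of the maps $F_f(x_z,\cdot)$. Put $\kappa=L/m$ and $\kappa_f=L_f/m\le\kappa$.

The agents know these constants, a profile $x^0\in\X$, and a bound $R\ge\|x^0-x^*\|$. One can always take $R=\sqrt{N}D$. The goal is to approach $x^*$ in as few rounds as possible. Computation between rounds is not counted.

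\section{An Asymmetric Cutting-Plane Algorithm}\label{sec:algorithm}

One run of Algorithm~\ref{alg:main} halves the distance bound $R$. It consists of $S$ stages. In each stage, the first-order agents learn for a short time while the others hold still, and then the zeroth-order agents estimate their gradients once.

\begin{algorithm}[t]
\caption{Asymmetric cutting planes}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x^0$, $R$, and the parameters in \eqref{eq:parameters}.
\STATE Zeroth-order agents estimate $q=\hat F_z(x^0)$.
\STATE Let $\mu$ be the Gaussian measure with mean $x^0$ and covariance $\sigma^2I$. Set $\mathcal{K}_1=\R^{Nd}$.
\FOR{stage $s=1,\dots,S$}
\STATE Let $c_s$ be the mean of $\mu$ conditioned on $\mathcal{K}_s$.
\STATE Zeroth-order agents hold $x_{z,s}=\Proj_{\X_z}(c_{z,s}-\gamma q)$.
\STATE First-order agents run $B$ steps of \eqref{eq:inner} from $y_0=c_{f,s}$, and set $x_{f,s}=y_B$, $g_{f,s}=v_B$.
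\STATE Zeroth-order agents estimate $\hat F_z(x_s)$, and set $g_{z,s}=\hat F_z(x_s)-q+(c_{z,s}-x_{z,s})/\gamma$.
\STATE Set $\mathcal{K}_{s+1}=\{u\in\mathcal{K}_s:\langle g_s,c_s-u\rangle\ge0\}$.
\ENDFOR
\STATE \textbf{Output}: $\sum_s\lambda_sx_s$, with $\lambda$ given by \eqref{eq:weights}.
\end{algorithmic}
\end{algorithm}

To estimate $F_z(x)$ to accuracy $\nu$, the agents play $x'=((1-\delta/r)x_z,x_f)$ and then $x'+\delta e_l$ for $l=1,\dots,k$, where $e_l$ is the $l$th coordinate vector and
\[
\delta=\min\Big\{r,\ \frac{\nu}{L(\sqrt{k}+\sqrt{N_z}D/r)}\Big\}.
\]
These profiles are feasible by Assumption~\ref{ass:convex}. The owner of coordinate $l$ forms the difference quotient of its own cost, which is within $L\delta/2$ of the $l$th coordinate of $F(x')$. Since $\|x-x'\|\le\delta\sqrt{N_z}D/r$, these $k+1$ rounds give an estimate with
\begin{equation}\label{eq:fd}
\|\hat F_z(x)-F_z(x)\|\le\nu.
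\end{equation}

While the zeroth-order agents hold $x_{z,s}$, the first-order agents face the map $G=F_f(x_{z,s},\cdot)$. With $\eta=1/L_f$ and $v_0=0$, they compute
\begin{equation}\label{eq:inner}
\begin{aligned}
a_t&=\frac{y_0+ty_t}{t+1},&
y_t'&=\Proj_{\X_f}\Big(a_t-\frac{t}{t+1}\eta v_t\Big),\\
y_{t+1}&=\Proj_{\X_f}\big(a_t-\eta G(y_t')\big),&\qquad
v_{t+1}&=G(y_{t+1})-G(y_t')+\frac{a_t-y_{t+1}}{\eta}.
\end{aligned}
\end{equation}
A step takes two rounds, in which $y_t'$ and $y_{t+1}$ are played. The anchor $y_0$ need not be feasible. This is the anchored extragradient method of \cite{yoon2021,lee2021,cai2024}, with the intermediate point projected so that it can be played.

For the output, define the affine functions
\[
\ell_s(u)=\langle g_s,c_s-u\rangle-\tau\|g_{f,s}\|^2-\frac{\gamma}{2}\|g_{z,s}\|^2,
\]
and choose a probability vector $\lambda$ that minimizes
\begin{equation}\label{eq:weights}
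\max_{\|u-x^0\|\le R}\sum_s\lambda_s\ell_s(u)=\sum_s\lambda_s\ell_s(x^0)+R\Big\|\sum_s\lambda_sg_s\Big\|.
\end{equation}
The parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
H=\lceil k\ln(16\kappa)\rceil,\qquad S=23H,\qquad B=\lceil2\kappa_f/H\rceil,\\
\tau=\frac{1}{mH},\qquad\sigma=\frac{R}{4\sqrt H},\qquad\gamma=\frac{m}{128L^2},\qquad\nu=\frac{mR}{8}.
\end{gathered}
\end{equation}

The agents need not exchange actions or gradients. By rotational invariance of $\mu$ and induction, $c_s-x^0$ is a linear combination of $g_1,\dots,g_{s-1}$ whose coefficients can be computed from their Gram matrix. It therefore suffices that an aggregator, once per stage, sums the local inner products $\langle g_{i,s},g_{i,s'}\rangle$, $s'\le s$, over each group and announces the totals. These numbers also determine $\lambda$.

Several other ingredients have known origins. Cuts derived from inexact proximal steps appear in \cite{solodov1999}. Cutting at the mean of a conditioned log-concave measure is the center-of-gravity method, in the form used for classification in \cite{gilad2004}. The weights $\lambda$ play the role of an accuracy certificate \cite{nemirovski2010}.

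\section{Convergence Results for Strongly Monotone Games}\label{sec:strong}

Throughout this section, Assumptions~\ref{ass:convex} and~\ref{ass:smooth} hold and the game is $m$-strongly monotone with $m>0$. We first record the known invariant of the anchored method in the form we need.

\begin{lemma}\label{lem:inner}
For $t\ge1$, the iterates \eqref{eq:inner} satisfy $v_t\in G(y_t)+\NC_{\X_f}(y_t)$ and
\[
\langle v_t,y_0-y_t\rangle\ge\frac{t}{2L_f}\|v_t\|^2.
\]
\end{lemma}

The $B$ steps of a stage are in general far too few for the first-order agents to equilibrate. They do, however, give the cut a margin.

\begin{lemma}\label{lem:margin}
Every stage satisfies $\ell_s(x^*)\ge\frac34m\|x_s-x^*\|^2-\frac1{16}mR^2$.
\end{lemma}

The next lemma says that no point near $x^0$ can survive all the cuts with such a margin.

\begin{lemma}\label{lem:count}
If $\|u-x^0\|\le R$, then $\min_{s\le S}\ell_s(u)\le\frac18mR^2$.
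\end{lemma}

\begin{theorem}\label{thm:strong}
Algorithm~\ref{alg:main} returns a feasible profile within $R/2$ of $x^*$ after at most $92\kappa_f+24(k+3)H$ rounds. For $0<\varepsilon\le R/2$, restarting it with radii $R,R/2,R/4,\dots$ gives a profile within $\varepsilon$ of $x^*$ after
\begin{equation}\label{eq:main}
\mathcal{O}\Big(\big(\kappa_f+k^2\ln2\kappa\big)\ln\frac R\varepsilon\Big)
=\mathcal{O}\Big(\big(\kappa+k^2\ln2k\big)\ln\frac R\varepsilon\Big)
\end{equation}
rounds. Every profile played in the $j$th run is within $\mathcal{O}(\kappa^22^{-j}R)$ of $x^*$.
\end{theorem}

\noindent\emph{Proof Sketch:}
Each cut removes a constant fraction of the remaining Gaussian mass. If all the $x_s$ are far from $x^*$, then Lemma~\ref{lem:margin} shows that a set around $x^*$ survives. This set is the product of a small cube in the zeroth-order coordinates and an intersection of wide slabs in the first-order coordinates. The logarithm of its measure is accordingly a sum, which limits the number of cuts to $\mathcal{O}(k\ln2\kappa+\kappa_f/B)$. A cut costs $\mathcal{O}(B+k)$ rounds, and our choice of $B$ balances the two contributions.\hfill$\blacksquare$

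The number of agents enters \eqref{eq:main} only through the condition numbers. The strength of the coupling between the two groups enters its first form only through a logarithm. Since first-order methods need order $\kappa\ln(R/\varepsilon)$ rounds in high dimension \cite{zhang2022}, the bound is optimal up to a constant whenever $k^2\ln2k\le\kappa$. The last statement of the theorem shows that the actual sequence of play converges geometrically, not only the outputs.

\section{Convergence Results for Monotone Games}\label{sec:monotone}

Without strong monotonicity, we measure accuracy by the residual
\[
\operatorname{res}(x)=\min\{\|v\|:v\in F(x)+\NC_{\X}(x)\}.
\]
By convexity, no agent can lower its cost at $x$ by more than $D\operatorname{res}(x)$.

\begin{theorem}\label{thm:monotone}
Let Assumptions~\ref{ass:convex} and~\ref{ass:smooth} hold. Suppose that the game is monotone and has a Nash equilibrium within $R$ of $x^0$. For $0<\varepsilon\le LR$, the agents can find $x\in\X$ with $\operatorname{res}(x)\le\varepsilon$ in
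\[
\mathcal{O}\Big(\frac{LR}{\varepsilon}+k^2\ln^2\frac{2LR}{\varepsilon}\Big)
\]
rounds.
\end{theorem}

The proof combines Theorem~\ref{thm:strong} with recursive regularization \cite{allenzhu2018,chen2024}. The first term is the optimal complexity with full gradient information \cite{yoon2021}. Thus, for any fixed $k$, the missing gradients contribute only a lower-order term as $\varepsilon\to0$.

\section{Lower Bounds}\label{sec:lower}

Consider deterministic procedures that see the feedback of all agents and choose all actions. For given $N$, $N_z$, $d$, and $\kappa$, let $T^*$ be the least number of rounds in which such a procedure can guarantee an output within $R/2$ of $x^*$. The guarantee must hold for all strongly monotone instances of Section~\ref{sec:problem} with $L=\kappa m$.

\begin{theorem}\label{thm:lower}
There are universal constants $c_1,c_2,\kappa_0>0$ with the following property. If $\kappa\ge\kappa_0$, each group has at least two agents, and $(N-N_z)d\ge\kappa$, then
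\[
c_1\Big(\kappa+\frac{k\min\{k,\kappa\}}{\ln^2k}\Big)\le T^*\le c_2\big(\kappa+k\min\{k\ln k,\kappa\}\big).
\]
\end{theorem}

Up to logarithms, there are three regimes. For $k\le\sqrt\kappa$, the zeroth-order agents cost only a constant factor. For $\sqrt\kappa\le k\le\kappa$, the complexity is $k^2$, whatever the condition number. For $k\ge\kappa$, it is $k\kappa$, and plain finite differences are optimal.

The hard instance is a zero-sum game between two teams, coupled through an unknown symmetric matrix $A$. As in the classical first-order construction \cite{nemirovsky1992}, the matrix contains a chain
\begin{equation}\label{eq:chain}
\Lambda=\sum_{j=1}^{M-1}\big(p_jp_{j+1}^\top+p_{j+1}p_j^\top\big)
\end{equation}
of orthonormal vectors. If the teams are zeroth-order, a round reveals one linear measurement $\langle E,A\rangle=\operatorname{tr}(EA)$. The classical adversary keeps future chain vectors orthogonal to all past actions, which becomes impossible after order $k$ rounds. The following lemma overcomes this difficulty.

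\begin{lemma}\label{lem:hide}
Let $c_0=10^{-5}$, let $n$ be sufficiently large, and let $1\le t<M\le c_0n$ be integers. Fix a unit vector $p_1\in\R^n$. Suppose that a deterministic procedure makes at most $c_0tn/\ln^2n$ adaptive linear measurements of a symmetric $n\times n$ matrix and outputs two vectors. Then there are orthonormal vectors $p_1,\dots,p_M$ and symmetric matrices $J$ and $A$ such that
\[
\|J\|\le2,\qquad Jp_j=0\ \text{ for all }j,\qquad\|A-\Lambda-J\|\le\frac1{10n},
\]
and both outputs of the procedure on $A$ are orthogonal to $p_{t+1},\dots,p_M$.
\end{lemma}

\noindent\emph{Proof Sketch:}
After every batch of about $n/\ln^2n$ measurements, we add one link to the chain. We also add a small correction, supported away from the chain, that almost cancels the effect of the link on all earlier answers. A log-determinant identifies the directions that have been measured too heavily to allow such corrections, and we stop modifying them. Only $\mathcal{O}(1)$ directions per link are lost on average. This step is modeled on density restoration in lifting theorems \cite{goos2017}.\hfill$\blacksquare$

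\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithms, how the number of rounds needed to learn a strongly monotone game depends on the number of zeroth-order agents. The complexity stays at its first-order value until these agents control about $\sqrt\kappa$ coordinates, and then grows quadratically until finite differences become optimal.

Our algorithm uses exact cost evaluations and an aggregator, and our lower bound covers deterministic procedures only. We do not know whether an additive bound is possible without communication. It would also be useful to close the logarithmic gap and to replace the conditional Gaussian means by a cheaper update.

\appendix

We use three published inequalities.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} \cite{lovasz2007}. Under a log-concave probability density, a half-space whose boundary contains the mean has probability between $1/e$ and $1-1/e$.
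\item \emph{\v{S}id\'ak's inequality} \cite{sidak1967}. Centered, jointly Gaussian variables satisfy $\mathbb{P}(|\xi_s|\le a_s\text{ for all }s)\ge\prod_s\mathbb{P}(|\xi_s|\le a_s)$.
\item \emph{Matrix Gaussian series} \cite[Theorem 4.1.1]{tropp2015}. If an $n_1\times n_2$ matrix $Z$ is a linear function of a standard Gaussian vector, then $\mathbb{E}\|Z\|\le\sqrt{2v\ln(n_1+n_2)}$, where $v=\max\{\|\mathbb{E}ZZ^\top\|,\|\mathbb{E}Z^\top Z\|\}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:inner}}

The vector $\eta(v_{t+1}-G(y_{t+1}))=a_t-\eta G(y_t')-y_{t+1}$ lies in $\NC_{\X_f}(y_{t+1})$, which proves the inclusion.

Fix $t\ge0$, and put $\theta=t/(t+1)$ and $p=(a_t-y_{t+1})/\eta$. Since $y_{t+1}\in\X_f$ and projection is nonexpansive,
\[
\|v_{t+1}-p\|\le L_f\|y_{t+1}-y_t'\|\le L_f\|y_{t+1}-a_t+\theta\eta v_t\|=\|p-\theta v_t\|.
\]
Squaring gives
\begin{equation}\label{eq:lip}
2\langle v_{t+1}-\theta v_t,p\rangle\ge\|v_{t+1}\|^2-\theta^2\|v_t\|^2.
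\end{equation}
The definitions of $a_t$ and $p$ give
\[
t(y_{t+1}-y_t)=y_0-y_{t+1}-(t+1)\eta p,\qquad(t+1)(y_{t+1}-y_t)=y_0-y_t-(t+1)\eta p.
\]
We have $t(t+1)\langle v_{t+1}-v_t,y_{t+1}-y_t\rangle\ge0$, by monotonicity for $t\ge1$ and trivially for $t=0$. Substituting the two identities and using \eqref{eq:lip}, we obtain
\begin{align*}
(t+1)\langle v_{t+1},y_0-y_{t+1}\rangle-t\langle v_t,y_0-y_t\rangle
&\ge(t+1)^2\eta\langle v_{t+1}-\theta v_t,p\rangle\\
&\ge\frac\eta2\big((t+1)^2\|v_{t+1}\|^2-t^2\|v_t\|^2\big).
\end{align*}
Summing over $t$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:margin}}

We omit the index $s$ and write $\zeta=\|x-x^*\|$. The vector $g_z-\hat F_z(x)=(c_z-\gamma q-x_z)/\gamma$ lies in $\NC_{\X_z}(x_z)$. By Lemma~\ref{lem:inner} and \eqref{eq:fd}, $g$ is therefore within $\nu$ of $F(x)+\NC_{\X}(x)$. Hence \eqref{eq:basic} gives
\[
\langle g,x-x^*\rangle\ge m\zeta^2-\nu\zeta\ge\frac78m\zeta^2-\frac1{32}mR^2.
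\]
Since $B/(2L_f)\ge\tau$, Lemma~\ref{lem:inner} gives
\[
\langle g_f,c_f-x_f\rangle\ge\tau\|g_f\|^2.
\]
Finally, put $w=\hat F_z(x)-q$. Then $c_z-x_z=\gamma(g_z-w)$ and $\|w\|\le L(\zeta+R)+2\nu\le L(\zeta+2R)$. Therefore
\[
\langle g_z,c_z-x_z\rangle\ge\frac\gamma2\big(\|g_z\|^2-\|w\|^2\big)\ge\frac\gamma2\|g_z\|^2-\frac1{128}m\zeta^2-\frac1{32}mR^2.
\]
Adding the three displays proves the lemma.

\subsection{Proof of Lemma~\ref{lem:count}}

Suppose that $\ell_s(u)>mR^2/8$ for every $s$. Then every $g_s$ is nonzero, and Gr\"unbaum's inequality gives
\begin{equation}\label{eq:mass}
\mu(\mathcal{K}_{S+1})\le(1-1/e)^S.
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{align*}
\langle g_s,c_s-u\rangle
&\ge\Big(\tau\|g_{f,s}\|^2+\frac{mR^2}{16}\Big)+\Big(\frac\gamma2\|g_{z,s}\|^2+\frac{mR^2}{16}\Big)\\
&\ge2\sigma\|g_{f,s}\|+\frac{R}{32\kappa}\|g_{z,s}\|.
\end{align*}
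Define the symmetric set
\[
W=\Big\{w:\ \|w_z\|_\infty\le\frac{\sigma}{8\kappa},\quad|\langle g_{f,s},w_f\rangle|\le2\sigma\|g_{f,s}\|\ \text{ for all }s\Big\}.
\]
Since $H\ge k$, its elements satisfy $\|w_z\|\le R/(32\kappa)$. Thus $u+W\subseteq\mathcal{K}_{S+1}$.

Let $\mu_0$ be the centered Gaussian measure with covariance $\sigma^2I$. The condition on $w_z$ has $\mu_0$-probability at least $(16\kappa)^{-k}\ge e^{-H}$. Each condition on $w_f$ has probability at least $0.95$. Independence of the blocks and \v{S}id\'ak's inequality give $\mu_0(W)\ge e^{-H}0.95^S$. By symmetry of $W$,
\[
\mu(u+W)=e^{-\|u-x^0\|^2/(2\sigma^2)}\int_W\cosh\frac{\langle u-x^0,w\rangle}{\sigma^2}\,d\mu_0(w)\ge e^{-9H}0.95^S.
\]
Since $(1-1/e)/0.95<e^{-0.4}$, comparison with \eqref{eq:mass} yields $0.4S<9H$. This contradicts $S=23H$.

\subsection{Proof of Theorem~\ref{thm:strong}}

The functions $\ell_s$ are affine. By the minimax theorem and Lemma~\ref{lem:count}, the minimum of \eqref{eq:weights} is at most $mR^2/8$. Convexity and Lemma~\ref{lem:margin} now give
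\[
\frac34m\Big\|\sum_s\lambda_sx_s-x^*\Big\|^2\le\sum_s\lambda_s\ell_s(x^*)+\frac{mR^2}{16}\le\frac{3mR^2}{16}.
\]
The output is thus within $R/2$ of $x^*$. It is feasible because it is an average of feasible profiles. The number of rounds is
\[
k+1+S(2B+k+1)\le92\kappa_f+24(k+3)H.
\]
Taking $\lceil\log_2(R/\varepsilon)\rceil$ runs proves the first form of \eqref{eq:main}. The second follows from $k^2\ln(\kappa/k^2)\le\kappa$.

It remains to bound the profiles played in a run with radius $R$. Gr\"unbaum's inequality gives $\mu(\mathcal{K}_s)\ge e^{-S}$. For every vector $w$, Jensen's inequality then gives $\langle w,c_s-x^0\rangle\le S+\sigma^2\|w\|^2/2$. Hence $\|c_s-x^0\|\le\sigma\sqrt{2S}\le2R$. Since $x_z^*=\Proj_{\X_z}(x_z^*-\gamma F_z(x^*))$,
\[
\|x_{z,s}-x_z^*\|\le3R+\gamma(LR+\nu)\le4R.
\]
Let $\bar y$ be the equilibrium of the first-order agents when $x_{z,s}$ is held fixed. Strong monotonicity gives $\|\bar y-x_f^*\|\le4\kappa R$, so $\|y_0-\bar y\|\le7\kappa R$. For $t\ge1$, Lemma~\ref{lem:inner} and the inequality $\langle v_t,y_t-\bar y\rangle\ge m\|y_t-\bar y\|^2$ give
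\[
\|v_t\|\le2L_f\|y_0-\bar y\|,\qquad\|y_t-\bar y\|\le\|v_t\|/m\le14\kappa^2R.
\]
Also $\|y_t'-\bar y\|\le\|a_t-\bar y\|+\eta\|v_t\|$, and the finite differences move a profile by at most $\nu/L\le R$. All played profiles are therefore within $\mathcal{O}(\kappa^2R)$ of $x^*$.

\subsection{Proof of Theorem~\ref{thm:monotone}}

Put $m_j=4^j\varepsilon/(29R)$, and let $P\ge1$ be the first index with $m_P\ge L$. Let $F^0=F$, and let $\bar x^0$ be an equilibrium within $R$ of $x^0$. For $j=1,\dots,P$, define
\[
F^j(x)=F^{j-1}(x)+m_j(x-x^{j-1}).
\]
Each agent can simulate its feedback in this game by adding a known quadratic to its own cost. The game is $m_j$-strongly monotone, and $F^j$ is $7L$-Lipschitz because $m_P<4L$. Let $\bar x^j$ be its equilibrium. Obtain $x^j$ by three runs of Algorithm~\ref{alg:main}, starting from $x^{j-1}$ with radius $8^{1-j}R$.

Monotonicity of $F^{j-1}+\NC_{\X}$ gives $\langle x^{j-1}-\bar x^j,\bar x^j-\bar x^{j-1}\rangle\ge0$. Thus both $\|x^{j-1}-\bar x^j\|$ and $\|\bar x^j-\bar x^{j-1}\|$ are at most $\|x^{j-1}-\bar x^{j-1}\|$. By induction, the radii are valid and
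\[
\|x^j-\bar x^j\|\le8^{-j}R,\qquad\|\bar x^P-x^{j-1}\|\le\tfrac87\,8^{1-j}R.
\]
The vector $\bar v=-\sum_{j=1}^Pm_j(\bar x^P-x^{j-1})$ lies in $F(\bar x^P)+\NC_{\X}(\bar x^P)$ and has norm at most $10m_0R$. Moreover, $L\|x^P-\bar x^P\|\le m_P8^{-P}R\le m_0R$.

Use \eqref{eq:fd} to obtain $\hat F$ within $m_0R$ of $F(x^P)$, and output $x=\Proj_{\X}(x^P-\hat F/L)$. Since $\bar x^P=\Proj_{\X}(\bar x^P-(F(\bar x^P)-\bar v)/L)$, nonexpansiveness gives $L\|x-\bar x^P\|\le13m_0R$. Hence $L\|x-x^P\|\le14m_0R$. The vector
\[
F(x)-\hat F+L(x^P-x)\in F(x)+\NC_{\X}(x)
\]
then has norm at most $29m_0R=\varepsilon$.

Level $j$ takes $\mathcal{O}(L/m_j+k^2\ln(2LR/\varepsilon))$ rounds. The first terms form a geometric series, and $P=\mathcal{O}(\ln(2LR/\varepsilon))$. This proves the theorem.

\subsection{Proof of Lemma~\ref{lem:hide}}

By the Gram--Schmidt process, we may assume that the measurement matrices are symmetric and orthonormal in the Frobenius inner product. Set
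\[
\rho=n^{-3},\qquad\alpha=\frac1{14},\qquad h=\frac{n}{10^4\ln n},\qquad\beta=\Big\lfloor\frac{h}{7\ln n}\Big\rfloor-1.
\]
For large $n$, we have $h\ge1$ and $\beta\ge c_0n/\ln^2n$.

\medskip\noindent\emph{1) The cost of hiding a change.}
Given a list $\mathcal{L}$ of symmetric matrices of unit Frobenius norm, define
\[
Q(X)=\|X\|_F^2+\rho^{-2}\sum_{E\in\mathcal{L}}\langle E,X\rangle^2.
\]
For a subspace $V\subseteq\R^n$, let $\Sym(V)$ be the space of symmetric matrices with range in $V$. Let $Q_V\succeq\Id$ be the operator that represents $Q$ on $\Sym(V)$, and put $\Phi(V)=\ln\det Q_V$. Then $\Phi$ is nonnegative and, by Schur complements, nondecreasing in $V$. By the matrix determinant lemma, appending one matrix to $\mathcal{L}$ increases each $\Phi(V)$ by an amount between $0$ and $\ln(1+\rho^{-2})\le7\ln n$.

For a unit vector $p\in V$, the orthogonal complement of $\Sym(V\cap p^\perp)$ in $\Sym(V)$ is
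\[
\mathcal{R}_{V,p}=\{pw^\top+wp^\top:w\in V\}.
\]
Define a positive semidefinite operator $\Gamma_{V,p}$ on this space by
\[
\langle X,\Gamma_{V,p}X\rangle=\min_{Y\in\Sym(V\cap p^\perp)}Q(X+Y)-\|X\|_F^2.
\]
We call this quantity the \emph{cost} of $X$, and the minimizer $Y$ its \emph{correction}. If the cost is at most $a^2$, with $a\ge0$, then
\begin{equation}\label{eq:correction}
\|Y\|_F\le a,\qquad\Big(\sum_{E\in\mathcal{L}}\langle E,X+Y\rangle^2\Big)^{1/2}\le\rho a.
\end{equation}
Since $\Id+\Gamma_{V,p}$ is a Schur complement of $Q_V$,
\begin{equation}\label{eq:schur}
\ln\det(\Id+\Gamma_{V,p})=\Phi(V)-\Phi(V\cap p^\perp).
\end{equation}

\emph{Claim.} Suppose that $\Phi(V)-\Phi(V\cap v^\perp)\le3h$ for every unit $v\in V$. Then every subspace $Z\subseteq V$ of dimension at least $n/2$ contains a unit vector $p$ with $\Gamma_{V,p}\preceq\Id$.

To prove the claim, let $\Pi=\Id-Q_V^{-1}$. Since $0\preceq\Pi\preceq\Id$, we can write $\langle X,\Pi X\rangle=\sum_s\langle G_s,X\rangle^2$ with at most $n^2$ mutually orthogonal matrices $G_s\in\Sym(V)$ satisfying $\|G_s\|_F\le1$.

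The compression of $\Pi$ to $\mathcal{R}_{V,v}$ is $\Id-(\Id+\Gamma_{V,v})^{-1}$. Its trace is at most $3h$, by \eqref{eq:schur} and the inequality $a/(1+a)\le\ln(1+a)$. The same trace equals $\sum_s\|G_s'\|_F^2$, where $G_s'$ is the projection of $G_s$ onto $\mathcal{R}_{V,v}$. Since $G_s'v=G_sv$, we get $\sum_s\|G_sv\|^2\le3h$. Hence $\sum_sG_s^2\preceq3hI$.

Let $\mathcal{G}(w)$ be the matrix with columns $G_sw$, and let $\xi$ be a standard Gaussian vector in $Z$. Then $\mathbb{E}\,\mathcal{G}(\xi)\mathcal{G}(\xi)^\top\preceq3hI$. Orthogonality of the $G_s$ gives $\mathbb{E}\,\mathcal{G}(\xi)^\top\mathcal{G}(\xi)\preceq I$. The bound for matrix Gaussian series yields
\[
\mathbb{E}\|\mathcal{G}(\xi)\|\le\sqrt{6h\ln(2n^2)}<\frac{\sqrt n}{4},\qquad\text{while}\qquad\mathbb{E}\|\xi\|\ge\sqrt{\frac n\pi}>\frac{\sqrt n}{2}.
\]
Some unit $p\in Z$ therefore has $\|\mathcal{G}(p)\|\le1/2$. For $X=pw^\top+wp^\top$ with $w\in V$,
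\[
\langle X,\Pi X\rangle=4\|\mathcal{G}(p)^\top w\|^2\le\|w\|^2\le\tfrac12\|X\|_F^2.
\]
Thus $(\Id+\Gamma_{V,p})^{-1}\succeq\frac12\Id$, which proves the claim.

\medskip\noindent\emph{2) The construction.}
There are $M-1$ phases. At the start of phase $j$ we have:
\begin{itemize}
\item orthonormal vectors $p_1,\dots,p_j$, and a subspace $V_j$ that contains $p_j$ and is orthogonal to $p_1,\dots,p_{j-1}$;
\item a symmetric matrix $J_j=\Delta_1+\dots+\Delta_{j-1}$ that vanishes on $p_1,\dots,p_j$;
\item a list whose log-determinant function $\Phi_{j-1}$ satisfies
\begin{equation}\label{eq:stable}
\Phi_{j-1}(V_j)-\Phi_{j-1}(V)\le h(\dim V_j-\dim V)\qquad\text{for all subspaces }V\subseteq V_j.
\end{equation}
\end{itemize}
Initially $V_1=\R^n$, $J_1=0$, and the list is empty. The current matrix is
\[
A_j=\sum_{l<j}\big(p_lp_{l+1}^\top+p_{l+1}p_l^\top\big)+J_j.
\]
Put $\Sigma_l=0$ for $l\le0$ and $\Sigma_l=\Sigma_{l-2}+\Delta_l$ for $l\ge1$, so that $J_j=\Sigma_{j-1}+\Sigma_{j-2}$. Let $U_l$ be the span of the eigenvectors of $\Sigma_l$ whose eigenvalues exceed $1/2$ in absolute value. Write $W=V_j\cap p_j^\perp$ and $X(w)=p_jw^\top+wp_j^\top$. Phase $j$ has four steps.

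(a) Answer the next $\beta$ measurements, or as many as remain, according to $A_j$, and append them to the list. Also append the normalized projection of $\Sigma_{j-2}$ onto $\Sym(W)$, if it is nonzero. The new function satisfies $0\le\Phi_j-\Phi_{j-1}\le h$. By \eqref{eq:stable} and monotonicity,
\begin{equation}\label{eq:light}
\Phi_j(V_j)-\Phi_j(W)\le2h,\qquad\Phi_j(W)-\Phi_j(W\cap v^\perp)\le3h\quad\text{for all unit }v\in W.
\end{equation}
Costs and corrections in the remaining steps refer to this enlarged list.

(b) Let $V_{j+1}$ minimize $\Phi_j(V)+h\codim V$ over the subspaces $V$ of $W\cap U_{j-1}^\perp$, where codimension is taken in $\R^n$. A minimizer exists by compactness, and minimality gives \eqref{eq:stable} for the next phase.

(c) Let $Z$ be the subspace of vectors $w\in V_{j+1}$ such that:
\begin{itemize}
\item $X(w)$ is orthogonal to the eigenvectors of $\Gamma_{V_j,p_j}$ with eigenvalue above $\alpha^2/2$;
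\item $J_jw\in W$;
\item $w$ is orthogonal to the eigenvectors of $J_j$ whose eigenvalues exceed $\alpha$ in absolute value;
\item $w$ is orthogonal to both outputs, if the procedure has stopped.
\end{itemize}
We show in part 3) that $\dim Z\ge n/2$. By \eqref{eq:light} and the claim, we can choose a unit vector $p=p_{j+1}\in Z$ with $\Gamma_{W,p}\preceq\Id$.

(d) Since $\|X(p)\|_F^2=2$, the link $X(p)\in\mathcal{R}_{V_j,p_j}$ has cost at most $\alpha^2$. Let $Y\in\Sym(W)$ be its correction. The vector $u=(J_j+Y)p$ lies in $W$ and has norm at most $2\alpha$. To cancel it, put
\[
X'=-pu^\top-up^\top+\langle p,u\rangle pp^\top\in\mathcal{R}_{W,p}.
\]
Then $X'p=-u$ and $\|X'\|_F\le\sqrt2\|u\|\le3\alpha$, so $X'$ has cost at most $(3\alpha)^2$. Let $Y'\in\Sym(W\cap p^\perp)$ be its correction, and set
\[
\Delta_j=Y+X'+Y'\in\Sym(W).
\]
By \eqref{eq:correction}, $\|\Delta_j\|_F\le7\alpha=1/2$. The matrix $J_{j+1}=J_j+\Delta_j$ vanishes on $p_1,\dots,p_{j+1}$, as required. Since $A_{j+1}-A_j=(X(p)+Y)+(X'+Y')$, \eqref{eq:correction} also gives
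\begin{equation}\label{eq:drift}
\Big(\sum_{E\in\mathcal{L}}\langle E,A_{j+1}-A_j\rangle^2\Big)^{1/2}\le4\alpha\rho\le\rho.
\end{equation}

\medskip\noindent\emph{3) Norms and dimensions.}
Suppose that phase $j$ has been completed. The link $X(p_{j+1})$ is orthogonal to $\Sym(W)$. Applying \eqref{eq:drift} to the extra matrix of step (a) therefore gives
\[
|\langle\Sigma_{j-2},\Delta_j\rangle|\le\rho\|\Sigma_{j-2}\|_F\le\rho n\le\tfrac14.
\]
Thus $\|\Sigma_j\|_F^2\le\|\Sigma_{j-2}\|_F^2+1$, and consequently
\begin{equation}\label{eq:frobenius}
\|\Sigma_j\|_F^2\le j,\qquad\dim U_j\le4j,\qquad\|J_{j+1}\|_F^2\le4j.
\end{equation}
Because $V_j\perp U_{j-2}$, the matrices $\Sigma_j$ and $\Sigma_{j-2}$ agree on the invariant subspace $U_{j-2}$. On its orthogonal complement, $\Sigma_j$ has norm at most $1/2+1/2$. By induction,
\begin{equation}\label{eq:operator}
U_{j-2}\subseteq U_j,\qquad\|\Sigma_j\|\le1,\qquad\|J_{j+1}\|\le2.
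\end{equation}

We now bound $\dim Z$ in phase $j$, using \eqref{eq:frobenius} and \eqref{eq:operator} only for earlier phases. Put $\Psi_j=\Phi_{j-1}(V_j)+h\codim V_j$, so that $\Psi_1=0$. We have $V_j\perp U_{j-3}$ and $U_{j-3}\subseteq U_{j-1}$. Using $W\cap U_{j-1}^\perp$ as a candidate in step (b) gives
\[
\Psi_{j+1}\le\Psi_j+h\big(2+\dim U_{j-1}-\dim U_{j-3}\big).
\]
Summing and using $\Phi_j\ge0$, we obtain
\[
\codim W\le\codim V_{j+1}\le2j+\dim U_{j-1}+\dim U_{j-2}\le10j.
\]
By \eqref{eq:schur} and \eqref{eq:light}, the first condition of step (c) imposes at most $2h/\ln(1+\alpha^2/2)\le800h$ linear constraints. The other three impose at most $10j$, $4j/\alpha^2=784j$, and $2$. Hence
\[
\codim Z\le804j+800h+2\le n/2,
\]
and every phase can be carried out.

\medskip\noindent\emph{4) Exact consistency.}
Let $E_s$ be the measurements of the procedure and $y_s$ the answers given. By \eqref{eq:drift}, the vector with entries $y_s-\langle E_s,A_M\rangle$ has norm at most $M\rho\le1/(10n)$. Set $J=J_M$ and
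\[
A=A_M+\sum_s\big(y_s-\langle E_s,A_M\rangle\big)E_s.
\]
The $E_s$ are orthonormal, so $\|A-\Lambda-J\|\le1/(10n)$ and $\langle E_s,A\rangle=y_s$ for every $s$. The procedure therefore has the same transcript and outputs on $A$. It stops by step (a) of phase $t$, so step (c) makes $p_{t+1},\dots,p_M$ orthogonal to its outputs. This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\emph{1) Upper bound.}
Theorem~\ref{thm:strong} gives $T^*=\mathcal{O}(\kappa+k^2\ln k)$, so it remains to show $T^*=\mathcal{O}(k\kappa)$. Run \eqref{eq:inner} on the whole game, with $G=F$, $\eta=1/L$, and $y_0=x^0$, for $t=\lceil4\kappa\rceil$ steps. Lemma~\ref{lem:inner} and \eqref{eq:basic} give
\[
m\|y_t-x^*\|^2\le R\|v_t\|-\frac{t}{2L}\|v_t\|^2\le\frac{LR^2}{2t}\le\frac{mR^2}{8}.
\]
Each step is Lipschitz in the previous iterates and in any errors added to the values of $F$, with constants depending only on $L$. Using \eqref{eq:fd} with a sufficiently small $\nu$ therefore gives distance at most $R/2$ in $\mathcal{O}(k\kappa)$ rounds.

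\medskip\noindent\emph{2) The hard games.}
Choose two disjoint teams of equal size, with joint actions $a,b\in\R^n$. Given an integer $M$ with $30\le M\le\kappa/4$, put $m=1/M$ and $t=\lfloor M/30\rfloor$. For a symmetric matrix $A$ with $\|A\|\le3$ and a fixed unit vector $p_1$, let
\[
f(a,b)=\frac m2\|a\|^2+b^\top Aa-\frac m2\|b\|^2-\langle p_1,a\rangle.
\]
Members of the first team have cost $f$, members of the second have cost $-f$, and every other agent has cost $m\|x_i\|^2/2$. The game is $m$-strongly monotone, and $F$ has Lipschitz constant at most $4\le\kappa m$. In the complex notation $w=a+\iu b$, the zero of $F$ is given by $w^*=(mI-\iu A)^{-1}p_1$, with all other actions zero.

Suppose that $\|A-\Lambda-J\|\le m/10$, where $\Lambda$ is the chain \eqref{eq:chain} and $J$ vanishes on the $p_j$. Define
\[
\omega_{M+1}=0,\qquad\omega_M=1,\qquad\omega_{j-1}=m\omega_j+\omega_{j+1}\quad(1\le j\le M).
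\]
Direct substitution shows that
\[
w^\circ=\frac1{\omega_0}\sum_{j=1}^M\iu^{\,j-1}\omega_jp_j
\]
solves $(mI-\iu(\Lambda+J))w^\circ=p_1$. Since $\|(mI-\iu A)^{-1}\|\le1/m$, we have $\|w^*-w^\circ\|\le\|w^\circ\|/10$.

Set $x^0=0$ and $R=1.1\|w^\circ\|$, which depends only on $M$. Let every action set be the ball of radius $R$ about the origin. The zero of $F$ is then the Nash equilibrium, and it is within $R$ of $x^0$.

The recurrence gives $0\le\omega_j\le(1+m)^M\le e$, and $\omega_j\ge1$ whenever $M-j$ is even. Hence
\[
\sum_{j=1}^t\omega_j^2\le\frac{e^2M}{30}\le\frac M4\le\frac12\sum_{j=1}^M\omega_j^2.
\]
If both team components of an output $\hat w$ are orthogonal to $p_{t+1},\dots,p_M$, it follows that
\begin{equation}\label{eq:fail}
\|\hat w-w^*\|\ge\Big(\frac1{\sqrt2}-\frac1{10}\Big)\|w^\circ\|>\frac R2.
\end{equation}

\medskip\noindent\emph{3) First-order teams.}
Take $n=\lfloor(N-N_z)/2\rfloor d\ge\kappa/3$, $M=\lfloor\kappa/4\rfloor$, and $A=\Lambda$. Suppose that the procedure uses fewer than $t$ rounds. After it chooses its actions in round $j$, choose $p_{j+1}$ orthogonal to $p_1,\dots,p_j$ and to all team actions so far. After it stops, choose the remaining chain vectors in the same way, and also orthogonal to the two team outputs. This is possible because $n\ge M+2t$.

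The feedback in round $j$ depends only on $p_1,\dots,p_{j+1}$, so the answers are consistent with the final matrix. By \eqref{eq:fail}, the procedure fails. Thus $T^*\ge\lfloor M/30\rfloor$, which is at least a constant multiple of $\kappa$.

\medskip\noindent\emph{4) Zeroth-order teams.}
If $k$ is bounded by a universal constant, part 3) already proves the lower bound. Otherwise take $n=\lfloor N_z/2\rfloor d\in[k/3,k/2]$ and $M=\lfloor\min\{\kappa/4,c_0n\}\rfloor$. All feedback in a round is determined by the single measurement
\[
b^\top Aa=\big\langle(ab^\top+ba^\top)/2,\,A\big\rangle.
\]
Suppose that the procedure uses at most $c_0tn/\ln^2n$ rounds. Lemma~\ref{lem:hide} supplies a matrix $A$ with $\|A-\Lambda-J\|\le1/(10n)\le m/10$. Since $\Lambda$ and $J$ act on orthogonal subspaces and each has norm at most $2$, we have $\|A\|\le3$. The outputs on this matrix satisfy \eqref{eq:fail}, so the procedure fails.

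Hence $T^*$ is at least a constant multiple of $k\min\{k,\kappa\}/\ln^2k$. Averaging this bound with that of part 3) completes the proof.

\end{document}
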